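# The Price of Confidence in Online Multiclass Classification with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for every feedback graph, how the surrogate regret of online multiclass classification depends on the failure probability $\delta$. There are three regimes. If every node has a self-loop and the fractional domination number $\rho^*$ is at most $2$, the minimax surrogate regret is $KB^2+B\sqrt{K\ln(1/\delta)}$ up to logarithmic factors, where $K$ is the number of classes and $B$ bounds the comparator's norm. If every node has a self-loop and $\rho^*>2$, it grows linearly in $\ln(1/\delta)$. Up to universal constants, the slope is $\rho^*-2$ for the hinge loss and $(\rho^*-2)^2/\rho^*$ for the smooth hinge loss. If a self-loop is missing, confidence costs $\sqrt{T\ln(1/\delta)}$ over $T$ rounds. The first regime consists of exactly the graphs on which a deterministic learner can have sublinear surrogate regret.

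## 1 Introduction

In each of $T$ rounds, an online classifier sees a vector $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ and guesses its label $y_t\in[K]$. A directed graph $\mathcal G$ on $[K]$ governs the feedback: the guess $y_t'$ reveals, for each of its out-neighbours, whether that neighbour is the true label. Full information, bandit feedback and spam filtering are special cases. Given a convex surrogate loss $\ell_t$, performance is measured by the surrogate regret

$$\mathcal R_T=\sum_{t=1}^T\mathbb 1[y_t'\ne y_t]-\min_{\|U\|_F\le B}\sum_{t=1}^T\ell_t(U).$$

This model is due to Van der Hoeven, Fusco and Cesa-Bianchi (2021), henceforth HFC, who also gave the first high-probability bounds on $\mathcal R_T$. Write $\Lambda=\ln(1/\delta)$. With probability $1-\delta$, their algorithm Gappletron has surrogate regret $O(KB^2+K\Lambda)$ under full information. On a graph with domination number $\rho$ their bound is $O\big(\sqrt{\rho KT(B^2+\ell_{\max}\Lambda)}\big)$, where $\ell_{\max}$ bounds the surrogate loss. Their lower bounds concern only the expectation.

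We ask how far the dependence on $\delta$ can be improved. Let $R_T^*(\delta)$ be the infimum of the values $r$ for which some learner guarantees $\mathbb P(\mathcal R_T>r)\le\delta$ on every sequence, in every dimension. Table 1 gives the answer.

| Feedback graph | Confidence term in HFC | Optimal confidence term |
|---|---|---|
| Full information | $K\Lambda$ | $\Theta(B\sqrt{K\Lambda})$ |
| All self-loops, $\rho^*\le2$ | $\sqrt{\rho K\ell_{\max}T\Lambda}$ | $\widetilde\Theta(B\sqrt{K\Lambda})$ |
| All self-loops, $\rho^*>2$ | $\sqrt{\rho K\ell_{\max}T\Lambda}$ | $\Theta(\psi\Lambda)$ |
| A self-loop is missing | $\sqrt{\rho K\ell_{\max}T\Lambda}$ | $\Theta(\sqrt{T\Lambda})$ |

*Table 1: The dominant terms for small $\delta$ and long horizons (Theorems 1–3). Here $\psi=\rho^*-2$ for the hinge loss and $\psi=(\rho^*-2)^2/\rho^*$ for the smooth hinge loss.*

The main finding is the transition at $\rho^*=2$. To see where it comes from, consider a learner that is shown the same point repeatedly and never finds the label. Some label is then excluded in at most a $1/\rho^*$ fraction of the rounds, and may be correct in all the others. If $\rho^*>2$, that label holds a strict majority, and the comparator gains linearly on the learner. Such a streak can last for order $\rho^*\Lambda$ rounds with probability $\delta$. If $\rho^*\le2$, the learner can make each mistake contradict half of the weight of its hypotheses. We show that this suffices to keep pace with all linear predictors.

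The integer domination number does not locate the transition. Every tournament with self-loops has $\rho^*\le2$, by the minimax theorem for its skew-symmetric game, although tournaments can have arbitrarily large $\rho$ (Erdős, 1963). The undirected cycles with self-loops on six and on seven nodes lie on opposite sides.

Our upper bounds for partial feedback are information-theoretic, and the algorithm behind them is not efficient. With full information, a randomized Perceptron attains the exact rate.

**Additional related work.** Van der Hoeven (2020) introduced the use of random guesses to exploit the gap between the surrogate and zero-one losses. Sakaue et al. (2024) and Shibukawa et al. (2025) extended it to Fenchel–Young losses. Their high-probability bounds are linear in $\Lambda$ with full information and grow as $\sqrt T$ with bandit feedback. For finite policy classes, horizon-free comparisons in expectation with a multiple of the best loss follow from the bandit bound of Allen-Zhu et al. (2018).

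For ordinary regret, Alon et al. (2015) classified feedback graphs, Chen et al. (2021) brought in fractional domination, and Gerchinovitz and Lattimore (2016) proved high-probability lower bounds for bandits. In the classification of Alon et al., all graphs with self-loops at every node fall in one class. Filmus et al. (2024) compare deterministic and randomized bandit classifiers. Chase and Mehalel (2024) prove an $\Omega(\sqrt{Tk})$ bound for deterministic apple tasting with $k$ label errors. Our $\sqrt{T\Lambda}$ lower bound combines their idea of answering probes with noise and the block construction of HFC. We know of no earlier appearance of the threshold $\rho^*=2$.

**Notation.** We write $\mathrm{out}(a)$ and $\mathrm{in}(y)$ for neighbourhoods in $\mathcal G$. We keep three conventions of HFC: the adversary is oblivious, every $\mathrm{in}(y)$ is nonempty, and a node with $K-1$ out-neighbours is given the last one too. A node $v$ without a self-loop is called *blind*. By the last convention, a second label $v'\ne v$ then also lies outside $\mathrm{out}(v)$.

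The fractional domination number is defined by

$$\frac1{\rho^*}=\max_q\min_y q(\mathrm{in}(y))=\min_p\max_a p(\mathrm{out}(a)),$$

where $q$ and $p$ range over distributions on $[K]$. From now on $q$ and $p$ denote optimizers. Note that $1\le\rho^*\le\rho\le K$.

We assume $K\ge2$, $B\ge4$ and $\delta\le1/8$. The learner knows $\mathcal G,B,T,\delta$. Constants in $O$ and $\Omega$ are universal, and $c=10^{-5}$. Since $e^x\le1+x+x^2$ for $x\le1$, for $\lambda>0$ we have

$$\lambda Y\le1\ \text{ and }\ \mathbb EY+\lambda\,\mathbb EY^2\le0\quad\Longrightarrow\quad\mathbb Ee^{\lambda Y}\le1.\tag{1}$$

**Surrogate losses.** For scores $s\in\mathbb R^K$ let $m(s,y)=s_y-\max_{k\ne y}s_k$. We take $\ell_t(U)=\phi_\kappa(m(Ux_t,y_t))$ with $\kappa\in\{0,1\}$. The hinge loss is $\phi_0(m)=(1-m)_+$. The smooth hinge loss $\phi_1(m)$ equals $1-2m$ for $m\le0$ and $(1-m)_+^2$ for $m\geq 0$. Put

$$\beta=(1-2/\rho^*)_+,\qquad\psi=\rho^*\beta^{1+\kappa}.$$

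Since $\phi_1(m)\ge\phi_0(2m)$, an upper bound for the hinge loss at radius $2B$ holds for the smooth hinge loss at radius $B$.

## 2 Halftron

We first replace each comparator by a sequence of votes. For $z\in\mathbb R^K_+$ and $C\subseteq[K]$, write $z(C)=\sum_{k\in C}z_k$ and $|z|=z([K])$. Let $\Delta=\{z\in\mathbb R_+^K:|z|\le1\}$. The *vote* $u(s)\in\Delta$ of a score vector has coordinates $\min\{1,m(s,k)_+\}$, at most one of which is nonzero. On $\Delta$ define

$$F_C(u)=2u(C)-|u|-\tfrac\kappa2\,u(C)^2 .$$

This function is concave in $u$ and nondecreasing in $C$. Moreover,

$$1-\phi_\kappa(m(s,y))\le(1+\kappa)\,F_{\{y\}}(u(s)).\tag{2}$$

Indeed, equality holds when $m(s,y)>0$. Otherwise $m(s,y)\le-|u(s)|$, and the right side equals $-(1+\kappa)|u(s)|$.

Votes are not convex in $U$, but they can still be tracked. Let $w(h)=\max\{1,\|h\|_\infty\}$ for $h\ne0$, and let $w(0)=0$. The following lemma is proved in Appendix A.

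**Lemma 1.** *For each $\eta\in(0,1]$ there is a deterministic forecaster that in every round sees $x_t$, outputs $z_t\in\Delta$, and then receives $h_t\in\mathbb R^K$. On every sequence, for all $\|U\|_F\le B$,*

$$\sum_{t=1}^T\langle h_t,u(Ux_t)-z_t\rangle\le\frac{H_\eta}\eta+\eta\sum_{t=1}^Tw(h_t)^2,\qquad H_\eta=O\big(B^2\ln^3(KB/\eta)\big).$$

A *rule* assigns to each $z\in\Delta$ a distribution $\pi$ on $[K]$. It also specifies a vector $h$, computed from $z$, the action $a\sim\pi$ and the feedback.

> **Algorithm 1: Halftron.** Input: $\eta$ and a rule. For $t=1,\dots,T$:
> 1. Pass $x_t$ to the forecaster of Lemma 1 and obtain $z_t$.
> 2. Draw $y_t'$ from the distribution that the rule assigns to $z_t$.
> 3. Compute $h_t$ from the feedback and return it to the forecaster.

A rule is *$(\lambda,\eta,\xi)$-admissible* if, for all $z,u\in\Delta$ and every true label $y$,

$$\mathbb E_{a\sim\pi}\,e^{\lambda X}\le e^{\lambda\xi},\qquad X=F_{\{y\}}(u)-\frac{\mathbb 1[a=y]}{1+\kappa}-\langle h,u-z\rangle+\eta\,w(h)^2 .$$

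Choosing the action and the estimate jointly to meet a one-round exponential inequality follows the approach of Foster et al. (2022).

**Lemma 2.** *With a $(\lambda,\eta,\xi)$-admissible rule, Halftron has $\mathcal R_T\le2(H_\eta/\eta+\Lambda/\lambda+\xi T)$ with probability at least $1-\delta$.*

*Proof.* The best comparator $U$ is not random, because the adversary is oblivious. Let $X_t$ be the value of $X$ in round $t$ with $u=u(Ux_t)$. By (2) and Lemma 1,

$$\mathcal R_T\le(1+\kappa)\Big(\frac{H_\eta}\eta+\sum_{t=1}^TX_t\Big).\tag{3}$$

Admissibility gives $\mathbb E\exp(\lambda\sum_tX_t)\le e^{\lambda\xi T}$. Now apply Markov's inequality. ∎

Beating linear growth in $\Lambda$ requires arbitrarily large $\lambda$, which leaves almost no room for estimation noise. The next rule therefore uses no importance weights. It credits a comparator whenever its vote is consistent with the feedback.

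**Lemma 3.** *Suppose that $\mathcal G$ has no blind node, $\lambda\ge1$ and $\lambda\beta^{1+\kappa}\le c$. Then there is a $(\lambda,\eta,0)$-admissible rule with $\eta=c/(K\lambda)$.*

*Proof.* The assumptions give $\beta\le\sqrt c<1/120$, and so $\rho^*\le12/5$. Let $C$ be the set of labels consistent with the feedback. Thus $C=\{y\}$ if $y\in\mathrm{out}(a)$, and $C=[K]\setminus\mathrm{out}(a)$ otherwise. Unless stated otherwise, the rule returns $h=\nabla F_C(z)$, which has $w(h)\le1$. Monotonicity and concavity give $F_{\{y\}}(u)\le F_C(z)+\langle h,u-z\rangle$. Hence

$$X\le F_C(z)+\eta-\tfrac12\mathbb 1[a=y].\tag{4}$$

*A clear majority.* If $2z_k-|z|\ge\eta$ for some $k$, predict $k$. If this is correct, return $h=0$. Then $X\le0$, because $F_{\{y\}}(u)\le1/(1+\kappa)$. If it is wrong, the self-loop ensures $k\notin C$. Then $F_C(z)\le|z|-2z_k\le-\eta$, and again $X\le0$.

*No clear majority: the rule.* Now assume $2z_k-|z|<\eta$ for all $k$. Put

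$$D_a=F_{[K]\setminus\mathrm{out}(a)}(z),\qquad\theta=\max\{4\eta,\ \beta|z|-\kappa|z|^2/8\}.$$

For $a\sim q$, the mean of $z([K]\setminus\mathrm{out}(a))$ is at most $(1+\beta)|z|/2$. The map $x\mapsto2x-\kappa x^2/2$ is concave and increasing on $[0,1]$, so $\mathbb E_qD_a\le\theta$. Define a distribution $q'$ as follows.

- If some $a$ has $D_a\le-\theta$, let $q'$ be the point mass at $a$.
- Otherwise, Markov's inequality for $D_a+\theta$ gives $q\{a:D_a\ge11\theta\}\le1/6$. Let $q'$ be $q$ conditioned on $D_a<11\theta$. Then $q'(\mathrm{in}(y))\ge1/\rho^*-1/6\ge1/4$ for all $y$.

Call a label $k$ *heavy* if $|z|-2z_k<40\theta$, and let $N$ be the number of heavy labels. The rule plays a uniformly random heavy label with probability $1/100$, and otherwise samples from $q'$. If $N=0$, it always samples from $q'$.

*Two estimates.* We claim that

$$\lambda\theta\le2c,\qquad\lambda\theta N\le4c.\tag{5}$$

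If $\theta=4\eta$, both follow from $2\le K$ and $N\le K$. Otherwise $\theta\le2\beta^{1+\kappa}$ and $0<\theta\le|z|/120$. Each heavy label then has $z_k>|z|/3$, so $N\le2$. This proves (5).

Next, $F_C(z)\le40\theta$ for every action that the rule can play. If $y\in\mathrm{out}(a)$, then $F_C(z)\le2z_y-|z|<\eta$. Otherwise $F_C(z)=D_a$. This is below $11\theta$ on the support of $q'$, and for heavy $a$ the self-loop gives $D_a\le|z|-2z_a<40\theta$.

*The true label is heavy.* The rule guesses it with probability at least $1/(100N)$. Using (4), (5) and $1-e^{-\lambda/2}\ge1/3$,

$$\mathbb Ee^{\lambda X}\le\exp\Big(41\lambda\theta-\frac1{300N}\Big)\le1.$$

*The true label is not heavy.* Let $Z=\max\{F_C(z),-40\theta\}$, which equals $-40\theta$ whenever $y\in\mathrm{out}(a)$. In the first case of the definition of $q'$, we have $Z\le-\theta$ under $q'$. In the second case,

$$\mathbb E_{q'}Z\le\tfrac34\cdot11\theta-\tfrac14\cdot40\theta\le-\theta.$$

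Thus $Y=Z+\eta$ satisfies $X\le Y$, $|Y|\le41\theta$, and

$$\mathbb EY\le(-0.99+0.4+0.25)\,\theta\le-\theta/3 .$$

By (5), $\lambda|Y|\le1$ and $\lambda\mathbb EY^2\le3362\,c\,\theta\le\theta/3$. So (1) applies. ∎

## 3 Bounds that Hold with High Probability

When $\rho^*$ is bounded away from $2$ from above, or when there is a blind node, a small $\lambda$ is enough. Appendix B proves the next lemma by importance weighting.

**Lemma 4.** *Let $\kappa=0$ and $\gamma\in(0,1]$. Every graph has a $(\lambda,\eta,2\gamma)$-admissible rule with*

$$\lambda=c\min\{\gamma,1/\rho^*\},\qquad\eta=c\min\{\gamma,1/(K\rho^*)\}.$$

*If there is no blind node, this rule is $(\lambda,\eta,0)$-admissible.*

**Theorem 1.** *(a) If $\mathcal G$ has no blind node, then for all $T$, with $H=B^2\ln^3(KB\Lambda)$,*

$$R_T^*(\delta)=O\big(\psi\Lambda+\sqrt{KH\Lambda}+\rho^*KH\big).$$

*(b) For every $\mathcal G$, with $H=B^2\ln^3(KBT)$,*

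$$R_T^*(\delta)=O\big(\sqrt{T(H+\Lambda)}+\rho^*\Lambda+\rho^*KH\big).$$

*Proof.* (a) Suppose first that $\beta^{1+\kappa}\le c$. Use Lemma 3 with

$$1/\lambda=\max\Big\{\beta^{1+\kappa}/c,\ \min\big\{1,\sqrt{KH/\Lambda}\big\}\Big\}.$$

Then $1\le\lambda\le1+\sqrt{\Lambda/(KH)}$ and $H_\eta=O(H)$. Lemma 2 gives $O(\Lambda/\lambda+K\lambda H)$, which is within the stated bound.

If $\beta^{1+\kappa}>c$, then $\rho^*\le\psi/c$. Use Lemma 4 with $\gamma=1$, passing to the hinge loss at radius $2B$ if $\kappa=1$. Lemma 2 gives $O(\rho^*\Lambda+\rho^*KH)$.

(b) Use Lemma 4 in the same way with $\gamma=\min\{1,\sqrt{(H+\Lambda)/T}\}$. Again $H_\eta=O(H)$, and Lemma 2 gives $O(\gamma T+(H+\Lambda)/\gamma+\rho^*\Lambda+\rho^*KH)$. ∎

Part (a) does not depend on the horizon. In part (b), none of $K$, $\rho$ and $\ell_{\max}$ multiplies $\sqrt{T\Lambda}$. With full information we can also remove the logarithms, as shown in Appendix B.

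**Theorem 2.** *For full information and the hinge loss, an algorithm using $O(Kd)$ time per round has $\mathcal R_T\le2KB^2+3B\sqrt{K\Lambda}$ with probability at least $1-\delta$.*

## 4 Lower Bounds

**Theorem 3.** *Let $T\ge K^2B^2+K\Lambda$. The following hold for both losses.*

*(a) For every graph, $R_T^*(\delta)=\Omega(KB^2+B\sqrt{K\Lambda})$.*

*(b) If there is no blind node, $R_T^*(\delta)=\Omega(\psi\Lambda)$.*

*(c) If there is a blind node, $R_T^*(\delta)\ge\sqrt{T\Lambda}/128$.*

Part (a) matches Theorem 2 up to constants, and matches Theorem 1(a) up to logarithms whenever $\rho^*\le2$. For $\rho^*>2$, part (b) matches Theorem 1(a) up to a universal constant once $\delta$ is small enough. Part (c) matches Theorem 1(b) up to a universal constant when $H\le\Lambda\le T/K^4$.

The main ingredient is the unlucky streak described in the introduction. The rest of the proof is in Appendix C.

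**Lemma 5.** *Suppose there is no blind node and $\rho^*>2$. Present the same feature vector $n$ times. Draw $k\sim p$. Independently in each round, set $y_t=k$ with probability $15/16$, and otherwise draw $y_t$ afresh from $p$. For any learner, with probability at least $\frac\beta4e^{-56n/\rho^*}$, all $n$ predictions are wrong and at least $(\frac12+\frac\beta4)n$ labels equal $k$.*

*Proof.* Fix the learner's random seed. Let $a_1,\dots,a_n$ be its predictions when it is always told that the label lies outside $\mathrm{out}(a_t)$. Let $\mathcal E$ be the event that $y_t\notin\mathrm{out}(a_t)$ for all $t$. On $\mathcal E$ the learner makes exactly these predictions, and all are wrong because of the self-loops.

Call round $t$ *exposed* if $k\in\mathrm{out}(a_t)$. The expected number of exposed rounds is $\sum_tp(\mathrm{out}(a_t))\le n/\rho^*$. Given $k$, the labels are independent and satisfy the following.

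- In an exposed round, $\mathbb P(y_t\notin\mathrm{out}(a_t))\ge\frac1{16}(1-1/\rho^*)\ge1/32$.
- In any other round, $\mathbb P(y_t=k)\ge15/16$ and $\mathbb P(y_t\notin\mathrm{out}(a_t))\ge1-1/(16\rho^*)\ge e^{-1/\rho^*}$.

Suppose $\rho^*\le16$. By Markov's inequality, at most $(\frac12-\frac\beta4)n$ rounds are exposed with probability at least $1-4/(\rho^*+2)\ge\beta/2$. Given such a $k$, with probability at least $32^{-n}\ge e^{-56n/\rho^*}$ the event $\mathcal E$ holds and every unexposed round has label $k$.

Suppose $\rho^*>16$. With probability at least $1/2$, at most $2n/\rho^*\le n/8$ rounds are exposed. Given such a $k$,

$$\mathbb P(\mathcal E)\ge32^{-2n/\rho^*}e^{-n/\rho^*}\ge e^{-8n/\rho^*}.$$

Since $\mathcal E$ is a product event, conditioning on it only increases the chance that an unexposed round has label $k$. So with conditional probability at least $1/2$, at most $n/8$ unexposed rounds have another label. In that case at least $3n/4$ labels equal $k$. ∎

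The same threshold decides whether randomization is needed at all.

**Corollary 1.** *Fix $\mathcal G$ and $B$. If there is no blind node and $\rho^*\le2$, a deterministic learner achieves $\mathcal R_T=\widetilde O(B\sqrt T)$. On every other graph, each deterministic learner has worst-case surrogate regret linear in $T$.*

*Proof.* For the upper bound we may take $\kappa=0$. If some $z_k>|z|/2$, predict $k$. Otherwise predict an $a$ with $z(\mathrm{out}(a))\ge|z|/2$, which exists because $\rho^*\le2$. Return $h=0$ after a correct prediction and $h=\nabla F_C(z)$ after a mistake. Every mistake has $z(C)\le|z|/2$, so $X\le\eta$ in all rounds. Apply (3) with $\eta=B/\sqrt T$, noting that the claim is trivial if $T<B^2$.

Conversely, the worst-case regret of a deterministic learner is at least $R_T^*(\delta)$ for every $\delta$. For $T\ge2K^2B^2$, apply Theorem 3(b) or (c) with $\Lambda=T/(2K)$. ∎

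## 5 Future work

We have not settled the term that does not involve $\delta$. Without blind nodes, our bounds on it differ by a factor $\rho^*$ and logarithms. We also do not know whether any logarithm is needed when $\rho^*\le2$, or for which graphs the optimal confidence term can be attained in polynomial time. Finally, the exact slope in $\Lambda$ for $\rho^*>2$ remains to be found, and it may depend on more than $\rho^*$.

## A Details of Section 2 (Halftron)

The proof of Lemma 1 combines three known tools: experts indexed by their corrections (Ben-David et al., 2009), algorithmic chaining (Gaillard and Gerchinovitz, 2015), and a reduction for constraint sets (Cutkosky and Orabona, 2018).

*Proof of Lemma 1.* The forecaster forgets every round with $h_t=0$. As it is deterministic, we may assume that there are $n\ge1$ rounds, all with $w_t=w(h_t)\ge1$. Put $V=\sum_tw_t^2\ge n$ and $u_t=u(Ux_t)$. Let $J=\lceil\log_2(32/\eta)\rceil$ and $\varepsilon_j=2^{-j}$.

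*Covers.* A *script* $\sigma$ is a finite list of triples $(i,k,b)$ with $i\ge1$, $k\in[K]$ and $b=\pm1$. At scale $j\geq1$ it defines

$$W_t=\varepsilon_j\sum_{(i,k,b)\in\sigma,\ i\le t}b\,e_kx_i^\top,\qquad f_t^{j,\sigma}=u(W_tx_t).$$

Set $f_t^{0,\sigma}=0$, and let $\sigma_0$ be the empty script.

For $j\ge1$, build a script $\sigma_j$ by scanning the rounds, starting from $W=0$. While some row has $|\langle U^k-W^k,x_t\rangle|>\varepsilon_j$, add $b\varepsilon_jx_t$ to $W^k$, where $b$ is the sign of this inner product, and record $(t,k,b)$. Each correction decreases $\|U-W\|_F^2$ by at least $\varepsilon_j^2$. So $\sigma_j$ has length at most $4^jB^2$.

Each coordinate of the vote is $2$-Lipschitz in the sup norm, and two votes differ in at most two coordinates. Therefore $\|f_t^{j,\sigma_j}-u_t\|_1\le4\varepsilon_j$ for all $t$. This also holds for $j=0$.

*Experts.* Give each script the prior weight $\frac12\prod_{(i,k,b)\in\sigma}(8Ki^2)^{-1}$. These weights sum to at most one. An expert at level $j\in[J]$ is a pair $(\sigma,\sigma')$, with the product prior. Its advice is $f_t^{j,\sigma}-f_t^{j-1,\sigma'}$, replaced by zero if the $\ell_1$ norm exceeds $12\varepsilon_j$. The advice of $(\sigma_j,\sigma_{j-1})$ is never replaced, and its negative log-prior is at most $2\cdot4^jB^2\ln(8Kn^2)$.

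*The forecaster.* Each level runs exponential weights with rate $\eta_j=4^j\eta/(576J)$. Let $\zeta_t$ be the sum over levels of the weighted average advice. Output a point $z_t\in\Delta$ nearest to $\zeta_t$ in $\ell_1$.

Let $D$ be the $\ell_1$ distance to $\Delta$, and let $g_t$ be a subgradient of $D$ at $\zeta_t$, so that $\|g_t\|_\infty\le1$. An expert's gain is the inner product of its advice with $\tilde h_t=h_t-w_tg_t$. Convexity and $D(u_t)=0$ give $D(\zeta_t)\le\langle g_t,\zeta_t-u_t\rangle$. Hence

$$\langle h_t,u_t-z_t\rangle\le\langle h_t,u_t-\zeta_t\rangle+w_tD(\zeta_t)\le\langle\tilde h_t,u_t-\zeta_t\rangle .$$

*Regret.* Gains at level $j$ have absolute value at most $24\varepsilon_jw_t$. By Hoeffding's lemma, the regret of that level against $(\sigma_j,\sigma_{j-1})$ is at most

$$\frac{2\cdot4^jB^2\ln(8Kn^2)}{\eta_j}+288\,\eta_j\varepsilon_j^2V=\frac{1152\,JB^2\ln(8Kn^2)}\eta+\frac{\eta V}{2J}.$$

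The advice of these $J$ experts telescopes to $f_t^{J,\sigma_J}$. Replacing it by $u_t$ costs at most $8\varepsilon_J\sum_tw_t\le\eta V/4$. With $A=2304J^2B^2/\eta$, we obtain

$$\sum_t\langle h_t,u_t-z_t\rangle\le\tfrac A2\ln(8K)+A\ln n+\tfrac34\eta V .$$

The inequality $A\ln n\le\eta n/4+A\ln(4A/\eta)$ completes the proof. ∎

## B Details of Section 3 (Bounds that Hold with High Probability)

*Proof of Lemma 4.* Let $k$ maximize $z_k$, and put $\mu=2z_k-|z|$.

*Case $\mu\ge1/2$.* If $k$ has a self-loop, predict $k$. Otherwise predict a fixed in-neighbour of $k$ with probability $\gamma$, and $k$ with the remaining probability. Let $I=\mathbb 1[k\in\mathrm{out}(a)]$, $o=\mathbb EI\ge\gamma$ and $g=\mathbf 1-2e_k$. Return $h=(I/o)\,\mathbb 1[y\ne k]\,g$, which the feedback determines.

If $y=k$, then $X\le\mathbb 1[a\ne k]$. This indicator vanishes when $k$ has a self-loop. In general, $\mathbb Ee^{\lambda X}\le1+\gamma(e^\lambda-1)\le e^{2\lambda\gamma}$.

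If $y\ne k$, then $F_{\{y\}}(u)\le\langle g,u\rangle$, so

$$X\le Y=\langle g,u\rangle-(I/o)\langle g,u-z\rangle+\eta I/o^2 .$$

Here $\mathbb EY=-\mu+\eta/o\le-1/4$ and $|Y|\le1+3I/o$. Thus $\mathbb EY^2\le16/o$. Since $\lambda\le c\,o$, (1) applies.

*Case $\mu<1/2$.* Let $\hat z=z/|z|$, or any distribution if $z=0$. Play

$$\pi=\tfrac34\hat z+\tfrac18q+\tfrac1{8K}\mathbf 1 .$$

Now let $I=\mathbb 1[y\in\mathrm{out}(a)]$, $o=\mathbb EI\ge1/(8\rho^*)$ and $g=2e_y-\mathbf 1$. Return $h=(I/o)g+\frac1{32}\mathbf 1$, which is computable because $y$ is known when $I=1$. The second term is an optimistic bias, as in Exp3.P (Auer et al., 2002).

The slack $S=\pi_y-\langle g,z\rangle$ satisfies

$$S\ge\frac{|z|}{16}+\frac1{8K}.$$

To check this, consider $\frac34\hat z_y-|z|(2\hat z_y-1)$. If $\hat z_y\ge3/4$, it is at least $\frac9{16}-\frac12$. Otherwise it is at least $|z|(1-\frac54\hat z_y)\ge|z|/16$.

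It follows that $|z|\le16S$ and $\pi_y\le S+|z|\le17S$. Write $w=w(h)$, so that $w\le1+I/o$. Then $\eta\,\mathbb Ew^2\le32\eta\rho^*\le S/4$ and $\eta w^2\le256\eta(\rho^*)^2\le1$. Therefore

$$\mathbb EX=-S-\frac{|u|-|z|}{32}+\eta\,\mathbb Ew^2\le-\frac S4-\frac{|u|}{32}.$$

We also have

$$|X|\le(|u|+|z|)(2+I/o)+\mathbb 1[a=y]+\eta w^2\le22\rho^*.$$

Since $\mathbb E(2+I/o)^2\le16\rho^*$ and $(|u|+|z|)^2\le2|u|+32S$,

$$\mathbb EX^2\le3\big(16\rho^*(2|u|+32S)+17S+S/4\big)\le\rho^*(96|u|+1600S).$$

As $\lambda\rho^*\le c$, (1) applies to $X$. ∎

*Proof of Theorem 2.* Start from $W_1=0$ and fix $\eta\le1/(4K)$. If some label $k$ has $m(W_tx_t,k)\ge\eta$, predict it and call the round *confident*. Otherwise predict uniformly at random. Unless the round is confident and correct, update

$$W_{t+1}=W_t+\eta(e_{y_t}-e_j)x_t^\top,\qquad j\in\arg\max_{i\ne y_t}\langle W_t^i,x_t\rangle .$$

Each update satisfies

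$$\|W_{t+1}-U\|_F^2-\|W_t-U\|_F^2\le2\eta\big(m(W_tx_t,y_t)-m(Ux_t,y_t)+\eta\big).$$

Rounds without an update have nonpositive regret. Using $1-\ell_t(U)\le m(Ux_t,y_t)$ and telescoping,

$$\mathcal R_T\le\frac{B^2}{2\eta}+\sum_{\text{updates}}\big(m(W_tx_t,y_t)+\eta-\mathbb 1[y_t'=y_t]\big).$$

A confident mistake contributes at most zero to the sum. A round that is not confident contributes at most $2\eta-\mathbb 1[y_t'=y_t]$. For $\lambda=1/(4K\eta)\ge1$, the conditional exponential moment of this quantity is at most

$$e^{2\lambda\eta}\Big(1-\frac{1-e^{-\lambda}}K\Big)\le\exp\Big(\frac1{2K}-\frac{1-e^{-1}}K\Big)\le1 .$$

By Markov's inequality, $\mathcal R_T\le B^2/(2\eta)+4K\eta\Lambda$ with probability at least $1-\delta$. Take $\eta=\min\{1/(4K),B/\sqrt{8K\Lambda}\}$. ∎

## C Details of Section 4 (Lower Bounds)

We use random sequences drawn independently of the learner. By averaging, a lower bound on the probability of large regret then holds for some fixed sequence. A construction of length $n<T$ is padded with copies of a new basis vector labelled $1$. This adds $1$ to the comparator's squared norm and nothing to its loss.

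*Proof of Theorem 3(a).* Let $b^2=B^2-1$. For $t\le n$, take $x_t=e_t$ with independent uniform labels. The number $S_n$ of correct predictions has law $\mathrm{Bin}(n,1/K)$. If $0\le\mu\le1$ and $n\mu^2\le b^2$, some comparator has margin $\mu$ in each of these rounds. Since $\phi_\kappa(\mu)\le1-\mu$, we get $\mathcal R_T\ge n\mu-S_n$.

First take $\mu=2/K$ and $n=\lfloor K^2b^2/4\rfloor$. With probability at least $1/3$ we have $S_n\le3n/(2K)$, and then $\mathcal R_T\ge Kb^2/16$. This proves the claim when $\Lambda\le KB^2$.

If $\Lambda>KB^2$, take $n=\lfloor K\Lambda/2\rfloor\ge b^2$ and $\mu=b/\sqrt n$. Then $\mathbb P(S_n=0)\ge4^{-n/K}\ge2^{-\Lambda}>\delta$. On this event $\mathcal R_T\ge b\sqrt n\ge b\sqrt{K\Lambda}/2$. ∎

*Proof of Theorem 3(b).* Assume $\beta>0$. Use the sequence of Lemma 5 with feature vector $e_1$. The comparator gives label $k$ the score $\mu$ and every other label the score zero. Consider the event of that lemma.

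- For the hinge loss, $\mu=1$ gives total loss at most $(1-\beta/2)n$.
- For the smooth hinge loss, $\mu=\beta/2$ gives total loss at most $(1-\mu\beta+\mu^2)n=(1-\beta^2/4)n$.

In both cases $\mathcal R_T\ge\beta^{1+\kappa}n/4$. Take

$$n=\Big\lfloor\frac{\rho^*}{56}\Big(\Lambda-\ln\frac8\beta\Big)\Big\rfloor\le T .$$

If $n\ge1$, the event has probability at least $2\delta$, so $R_T^*(\delta)\ge\beta^{1+\kappa}n/4$. If $n\le0$, this inequality follows from part (a). Since $\beta\ln(8/\beta)\le3$ and $\rho^*\le K$,

$$R_T^*(\delta)\ge\psi\Lambda/224-K .$$

Part (a) gives $K=O(R_T^*(\delta))$, and the claim follows. ∎

*Proof of Theorem 3(c).* Let $v\ne v'$ both lie outside $\mathrm{out}(v)$. Suppose that some learner guarantees $\mathbb P(\mathcal R_T>r)\le\delta$ on all sequences, with $r=\sqrt{T\Lambda}/128$.

Form $N=\lceil\sqrt{T/\Lambda}\rceil$ blocks of length $n=\lfloor T/N\rfloor\ge\sqrt{T\Lambda}/4$. Block $i$ uses the feature vector $(e_0+e_i)/\sqrt2$, and any leftover rounds use $e_0$. In the *reference run* every label is $v$, and the comparator whose only nonzero row is $U^v=\sqrt2e_0$ has zero loss.

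Let $P_i$ be the set of rounds of block $i$ in which the reference run does not predict $v$. With probability at least $7/8$ we have $\sum_i|P_i|\le r$. So for a uniformly random $i$, with probability at least $7/16$,

$$|P_i|\le2r/N\le\Lambda/64\le n/16 .$$

Now relabel each round of block $i$ independently, as $v$ with probability $1/16$ and as $v'$ otherwise. Fix a random seed and an index $i$ for which the last display holds. With probability at least $\frac12\cdot16^{-\Lambda/64}$, every round of $P_i$ has label $v$ and at most $n/8$ other rounds of the block do.

On this event the feedback is the same as in the reference run, because predicting $v$ does not distinguish $v$ from $v'$. The learner therefore makes at least $7n/8$ mistakes. Add the row $U^{v'}=2\sqrt2e_i$ to the comparator, so that $\|U\|_F^2=10\le B^2$. This comparator pays at most $3$ in each round of block $i$ labelled $v$, and nothing elsewhere. Its total loss is at most $9n/16$, so $\mathcal R_T\ge5n/16>r$.

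The overall probability is at least $\frac7{32}\delta^{1/20}$, which exceeds $\delta$ for $\delta\le1/8$. This contradicts the learner's guarantee. ∎
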